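# States are Tokens: A Short Proof of the Equivalence Behind Structured State Space Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The state space duality framework of Dao and Gu rests on the following theorem. State space models (SSMs) of state size $N$ are the same as $N$-semiseparable matrices, and after preprocessing each of them runs on $T$ tokens in $O(NT)$ time. The two hard parts, realizing a matrix as an SSM and compressing the representation, are imported from the literature on structured matrices. We prove both at once, in a paragraph, from the fact that $N+1$ vectors in an $N$-dimensional space are dependent. The state is a cache of $N$ past tokens, and whenever it overflows, one token is merged into the others. Treating states as tokens also proves the bounds for the chunked duality algorithm without any block factorization.

## 1 Introduction

Attention remembers a sequence by storing all of its tokens, while an SSM stores a vector of fixed size. Extending the linear attention of Katharopoulos et al. (2020), Dao and Gu (2024) related the two through **structured state space duality (SSD)**. We cite their statements with the prefix DG.

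The foundation of SSD, and the theorem we take as our target, is the equivalence between SSMs and **semiseparable matrices** together with its efficiency bound (DG Theorems 3.5 and 3.7, with DG Lemma 3.3 and Propositions 3.4 and 3.6). Passing from an SSM to a matrix is a matter of unrolling. Two statements are harder:

1. Every $N$-semiseparable matrix comes from an SSM of state size $N$ (DG Proposition 3.4).
2. Every such matrix can be stored and applied at cost $O(NT)$, although its SSM may have $N^2T$ transition parameters (DG Proposition 3.6).

Dao and Gu quote both without proof. The usual proof of the first produces dense transitions, so the second needs a further construction based on blocks, Bruhat decompositions, or plane rotations. Our goal is to remove that second construction and to reduce the first to the definition of rank.

**States as Tokens.** Our contributions are as follows.

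- We prove the full equivalence and the $O(NT)$ bound with one induction (Section 3). It holds over any field and needs no genericity assumption.
- We recover the duality with masked attention and the theorem on autoregressive masks (DG Corollary 5.1 and Theorem 5.2) in a few standard lines (Section 4).
- We prove the bounds for the SSD algorithm (DG Theorem 6.1) by passing the state between chunks as $N$ extra tokens (Section 5).

This covers every numbered theorem of Dao and Gu, and no proof below relies on a cited result. Section 6 compares our argument with earlier ones.

## 2 Background and Overview

### 2.1 State Space Models

Fix a field $\mathbb F$ and integers $N,T\ge1$. Positions run over $0,\dots,T-1$. An **SSM of state size $N$** is the map $x\mapsto y$ given by $h_{-1}=0$ and

$$
h_t=A_th_{t-1}+B_tx_t,\qquad y_t=C_t^\top h_t, \tag{1}
$$

where $A_t\in\mathbb F^{N\times N}$ and $B_t,C_t\in\mathbb F^N$ are arbitrary.

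With head dimension $P$, the $x_t$ and $y_t$ are rows of length $P$ and $h_t$ is an $N\times P$ matrix. The channels do not interact, so we count costs per channel until Section 5.

### 2.2 Semiseparable Matrices

**Definition 2.1.** A lower triangular $M\in\mathbb F^{T\times T}$ is **$N$-semiseparable** if all submatrices lying on or below the diagonal have rank at most $N$.

The **corner** $M^{(t)}$ is the submatrix with rows $r\ge t$ and columns $s\le t$. Corners lie on or below the diagonal, and any submatrix that does so is contained in the corner indexed by its last column. The definition therefore says that $\operatorname{rank}M^{(t)}\le N$ for all $t$.

**Definition 2.2.** An **$N$-sequentially semiseparable ($N$-SSS) representation** of a lower triangular $M$ is a choice of $(A,B,C)$, shaped as in (1), with

$$
M_{ts}=C_t^\top A_t\cdots A_{s+1}B_s\qquad(s\le t). \tag{2}
$$

Empty products are the identity.

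### 2.3 Overview: Merging Tokens

Compute $y=Mx$ as attention would, keeping the past inputs in a cache. From time $t$ onward, a cached token matters only through its column of $M^{(t)}$. Among any $N+1$ such columns, one is a combination of the others. That token can hand its value to the others and leave the cache without changing any present or future output. So the cache stays at size $N$, and each step costs $O(N)$.

## 3 State Space Models are Token Caches

We first name the kind of SSM that this procedure produces. We then state and prove the main theorem.

### 3.1 Merging SSMs

**Definition 3.1.** An SSM is **merging** if each $N\times(N+1)$ matrix $[A_t\ \ B_t]$ is the identity with one extra column $\lambda_t$ inserted at some index $d_t$.

In other words, a step appends the input to the state, deletes one entry, and distributes that entry over the rest:

$$
z=(h_{t-1},x_t),\qquad h_t=(z\text{ without entry }d_t)+\lambda_t\,z_{d_t}. \tag{3}
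$$

A merging SSM is described by the $2NT$ scalars in $(\lambda_t,C_t)$ and the $T$ indices $d_t$. Each token costs $N$ multiply-adds for the update and $N$ for the output.

### 3.2 The Equivalence

**Theorem 3.2.** *For a lower triangular $M\in\mathbb F^{T\times T}$, the following are equivalent.*

- *(i) An SSM of state size $N$ computes $x\mapsto Mx$.*
- *(ii) $M$ has an $N$-SSS representation.*
- *(iii) $M$ is $N$-semiseparable.*
- *(iv) A merging SSM of state size $N$ computes $x\mapsto Mx$.*

*The same parameters $(A,B,C)$ serve in (i) and (ii).*

*Proof.* **(i) ⇔ (ii).** Unrolling (1) gives $h_t=\sum_{s\le t}A_t\cdots A_{s+1}B_sx_s$, so the matrix of the SSM is (2).

**(i) ⇒ (iii).** The corner $M^{(t)}$ maps $(x_0,\dots,x_t)$ to $(y_t,\dots,y_{T-1})$ when the later inputs are zero. This linear map factors through $h_t\in\mathbb F^N$, so its rank is at most $N$.

**(iii) ⇒ (iv).** We maintain a set $S$ of at most $N$ positions, with values $w_s$, such that after step $t$

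$$
\sum_{s\le t}M_{rs}\,x_s=\sum_{s\in S}M_{rs}\,w_s\qquad\text{for all }r\ge t. \tag{4}
$$

Initially $S$ is empty. Step $t$ has three parts.

1. **Insert.** Add $t$ to $S$ with $w_t=x_t$. This adds $M_{rt}x_t$ to both sides of the previous identity, so (4) holds.
2. **Merge.** If $|S|=N+1$, the columns of $M^{(t)}$ indexed by $S$ are dependent. Hence there are $d\in S$ and scalars $\gamma_s$ with
$$
M_{rd}=\sum_{s\in S\setminus\{d\}}\gamma_sM_{rs}\qquad\text{for all }r\ge t.
$$
Add $\gamma_sw_d$ to each other value $w_s$ and remove $d$ from $S$. The right side of (4) is unchanged.
3. **Read.** Output $\sum_{s\in S}M_{ts}w_s$. By row $r=t$ of (4), this equals $(Mx)_t$.

The choices of $S$, $d$ and $\gamma$ depend on $M$ alone. Let $h_t$ list the values $w_s$ and let $C_t$ list the entries $M_{ts}$, both in order of position and padded in front with zeros to length $N$. For $t\ge N$, the step is (3) with $\lambda_t=\gamma$. For $t<N$, it is (3) with a padding zero deleted and $\lambda_t=0$.

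**(iv) ⇒ (i).** A merging SSM is an SSM. ∎

The equivalence of (i), (ii) and (iii) is DG Theorem 3.5, Lemma 3.3 and Proposition 3.4. Part (iv), with the count in Section 3.1, gives DG Proposition 3.6 and Theorem 3.7 with explicit constants.

**Corollary 3.3.** *Every $N$-semiseparable matrix, and hence every SSM of state size $N$, can be represented by $2NT$ scalars and $T$ indices. From this representation it can be applied to a vector in $O(NT)$ time and space, using at most $2NT$ multiply-adds.*

### 3.3 An Example and Remarks

Let $M_{ts}=t-s+1$ for $s\le t$, and take $N=2$. On rows $r\ge t$, column $t-2$ is twice column $t-1$ minus column $t$. We can therefore always merge the oldest token:

$$
w_{t-1}\leftarrow w_{t-1}+2w_{t-2},\qquad w_t\leftarrow x_t-w_{t-2},\qquad y_t=2w_{t-1}+w_t.
$$

For instance, $y_2=2(x_1+2x_0)+(x_2-x_0)=3x_0+2x_1+x_2$.

**Remark 1 (Preprocessing).** Like DG Theorem 3.7, Corollary 3.3 does not count the cost of finding the representation. Given an SSM, it can be found online without forming $M$. Keep the key $k_s=A_t\cdots A_{s+1}B_s\in\mathbb F^N$ of each cached token. Since $M_{rs}=C_r^\top A_r\cdots A_{t+1}k_s$ for $r\ge t$, any dependence among $N+1$ keys can be used to merge. Updating the keys and finding a dependence costs $O(N^3)$ per step.

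**Remark 2 (Size of the parameters).** Over $\mathbb R$ or $\mathbb C$, choose $d$ to have the coefficient of largest modulus in the dependence. Then every entry of $A_t$ and $B_t$ in the merging SSM has modulus at most $1$, and every nonzero entry of $C_t$ is an entry of $M$. Our statements concern exact arithmetic.

## 4 State Space Duality

We now specialize Theorem 3.2 to attention. Let $Q,K\in\mathbb F^{T\times N}$ have rows $Q_t^\top,K_t^\top$. **Masked attention** with mask $L$ is multiplication by $L\circ QK^\top$, where $\circ$ is the entrywise product. An **SSD model** is an SSM with $A_t=a_tI$ for scalars $a_t$.

### 4.1 Scalar Transitions and 1-Semiseparable Masks

**Corollary 4.1** (DG Section 5.1 and Corollary 5.1). *SSD models of state size $N$ compute exactly the same maps as masked attention with $N$ features and a 1-semiseparable mask. The model $(a,B,C)$ has matrix*

$$
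M=L\circ CB^\top,\qquad L_{ts}=\begin{cases}a_t\cdots a_{s+1}&s\le t,\\0&s>t,\end{cases} \tag{5}
$$

*where $B$ and $C$ have rows $B_t^\top$ and $C_t^\top$.*

*Proof.* Pulling the scalars out of (2) gives (5), and $L$ is 1-semiseparable by Theorem 3.2 with $N=1$. Conversely, that theorem writes any 1-semiseparable mask as $L_{ts}=c_ta_t\cdots a_{s+1}b_s$ for $s\le t$. Take $B_t=b_tK_t$ and $C_t=c_tQ_t$. ∎

We call evaluation through (5) the **quadratic form**. The linear forms of the two models also agree: the SSM state $h_t=\sum_sL_{ts}B_sx_s$ is the masked sum of key-value products that linear attention accumulates.

### 4.2 Autoregressive Masks

A mask $L$ is **autoregressive of order $k$** if there are fixed coefficients such that $y=Lx$ always satisfies

$$
y_t=\mu_tx_t+\ell_{t1}y_{t-1}+\dots+\ell_{tk}y_{t-k},
$$

where outputs with negative index are zero.

**Corollary 4.2** (DG Theorems 5.2 and C.3). *For every $m\ge\max(k,1)$, and in particular for $m=k+1$, such a mask is the matrix of an SSM of state size $m$. It is therefore $m$-semiseparable.*

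*Proof.* The vector $h_t=(y_t,\dots,y_{t-m+1})$ is a linear function of $h_{t-1}$ and $x_t$, and $y_t$ is its first entry. Apply Theorem 3.2. ∎

## 5 A Chunked Algorithm for SSD Models

Dao and Gu obtain their algorithm by cutting $M$ into blocks and splitting each off-diagonal block into three factors. We use only the quadratic form, and let tokens carry the state into and out of each chunk.

**Theorem 5.1** (DG Theorem 6.1). *An SSD model with $P=N$ can be evaluated on $T$ tokens with $O(TN^2)$ FLOPs and $O(TN)$ memory. All but $O(TN)$ of the FLOPs are in matrix multiplications. Autoregressive inference needs $O(N^2)$ memory and $O(N\min(N,T))$ FLOPs per token.*

Inference is counted per token, as in the cost table of DG Section 6.3. The last bound implies both the $O(TN)$ in their theorem and the $O(N^2)$ in that table.

*Proof.* On $m$ tokens, the quadratic form takes two matrix multiplications of cost $O(m^2N)$, plus $O(m^2)$ operations to build and apply the mask. If $T<N$, use it directly. For inference in that case, keep the tokens and compute one row at a time, with $O(TN)$ work per row and $O(TN)$ memory.

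Now let $T\ge N$. For inference, use the recurrence (1), which takes $O(N^2)$ memory and work per token.

For the whole sequence, write a token as $(a_t,B_t,C_t,x_t)$. Let $e_1,\dots,e_N$ be the standard basis, and let $h$ be any $N\times N$ state. By (1):

- The $N$ **write tokens** $(1,e_n,0,e_n^\top h)$ take the state from $0$ to $h$.
- The $N$ **read tokens** $(1,0,e_n,0)$ leave the state unchanged and output its rows.

Cut the sequence into $\lceil T/N\rceil$ chunks of length at most $N$. For each chunk in turn, apply the quadratic form to

$$
(\text{write tokens for the incoming state},\ \ \text{the chunk},\ \ \text{read tokens}).
$$

By Corollary 4.1 this returns what the recurrence would, including the outputs of the chunk and its outgoing state. Each call has at most $3N$ tokens. It therefore costs $O(N^3)$ in matrix multiplications, and $O(N^2)$ in other work and memory. Summing over the chunks gives the bounds. ∎

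**Remark 3 (Parallelism).** The chunks can also be processed in parallel, as in the original algorithm. First run every chunk $j$ from state zero and read its outgoing state $g_j$. The true outgoing states satisfy $H_j=\alpha_jH_{j-1}+g_j$, where $\alpha_j$ is the product of the $a_t$ in the chunk. Compute them by a scalar scan with $O(TN)$ work, then rerun all chunks from their true incoming states. The constants are larger than those of Dao and Gu, and we claim no practical speedup.

## 6 Related Work and Discussion

The equivalence and the $O(NT)$ bound are known. Our contribution is the proof of (iii) ⇒ (iv), which contains the difficulty of both, together with the shorter route to Theorem 5.1. The other implications of Theorem 3.2, the identity (5), and the companion form in Corollary 4.2 are standard.

### 6.1 Realization Theory

The implication (iii) ⇒ (i) is the realization theorem for time-varying systems (Dewilde and van der Veen 1998; see also Eidelman and Gohberg 1999). Its classical proof takes a minimal factorization of each corner and obtains $A_t$ by comparing consecutive factorizations. Hu et al. (2025) give a self-contained proof of the equivalence in the SSD setting, and Chattopadhyay et al. (2026) adapt the classical theorem to attention matrices.

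The classical argument is itself short when written without coordinates. However, it leaves $N^2$ parameters in each transition, so it does not prove Corollary 3.3.

### 6.2 Structured Matrices

We know of three earlier routes to $O(NT)$.

- **Block SSS representations** (Chandrasekaran et al. 2005; Pernet, Signargout and Villard 2023, Propositions 3.1 and 4.1) cut the matrix into $N\times N$ blocks. They store the diagonal blocks separately, compress the rest by rank-revealing factorizations, and multiply by a block recurrence.
- **Bruhat generators** (Pernet 2016; Pernet and Storjohann 2018) start from a PLUQ decomposition that reveals the rank profile matrix. They truncate its factors and bound the number of nonzero entries.
- **Orthogonal representations** (Dewilde and van der Veen 1998; Delvaux and Van Barel 2007) compress by orthogonal transformations and factor these into plane rotations. They require real or complex scalars.

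| Route | Main tool | Token-by-token recurrence | $O(NT)$ cost |
|---|---|:-:|:-:|
| Classical realization | Minimal factorization of each corner | ✓ | |
| Block SSS | Rank-revealing factorizations of blocks | | ✓ |
| Bruhat | Rank profile and PLUQ decomposition | | ✓ |
| Orthogonal | Orthogonal compression and rotations | ✓ | ✓ |
| **Merging** | One linear dependence per token | ✓ | ✓ |

The closest argument to ours is the sweep in Algorithm 3.1 of Pernet, Signargout and Villard (2023), which appends a block of columns to the current basis and refactors. Our observation is that if a single column is appended, deleting a single column can replace the factorization. The transition is then sparse from the start, so there is nothing left to compress and no need for blocks.

The deletion step is the familiar one from the Steinitz exchange lemma and the proof of Carathéodory's theorem. Using actual columns as a basis is the idea of the interpolative decomposition (Cheng et al. 2005).

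### 6.3 Attention

We borrow the word *merging* from Bolya et al. (2023), who merge tokens approximately in softmax Transformers. Here the merging is exact because the corners have low rank, which softmax attention does not guarantee.

Chunkwise evaluation appears in Sun et al. (2023) and Yang et al. (2024) as well as in SSD. Learned memory tokens at both ends of a segment were used by Bulatov, Kuratov and Burtsev (2022). Section 5 uses explicit tokens of this kind as a proof device.

## 7 Conclusion

A matrix is $N$-semiseparable exactly when it can be applied with a cache of $N$ tokens, merging one token per step. That cache is an SSM state, and updating it takes $N$ multiply-adds. The equivalence behind state space duality and its efficiency bound thus follow from the same elementary induction.

## Appendix A. Extras: Diagonal Transitions Suffice

Nothing above depends on this appendix. It shows that if each column is reduced before it is cached, the same induction produces diagonal transitions.

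**Proposition A.1.** *Every $N$-semiseparable matrix $M$ is the matrix of an SSM of state size $N$ whose $A_t$ are diagonal with entries in $\{0,1\}$.*

*Proof.* Let $V_t$ be the column space of $M^{(t)}$. Say that a nonzero vector *ends* at the row of its last nonzero entry. We maintain $u_1,\dots,u_N\in V_t$, depending only on $M$, such that the nonzero ones end at distinct rows and

$$
M^{(t)}(x_0,\dots,x_t)^\top=\sum_n h_t[n]\,u_n .
$$

The top row of this identity is $y_t=C_t^\top h_t$, where $C_t$ lists the top entries of the $u_n$. Initially all $u_n$ are zero.

At step $t$, restrict each $u_n$ to rows $r\ge t$. The results lie in $V_t$, and the nonzero ones still end at distinct rows. It remains to add $x_tv$ to the sum, where $v$ is the last column of $M^{(t)}$. Repeatedly cancelling the last nonzero entry against a $u_n$ that ends there gives

$$
v=\sum_n b_nu_n+\rho,
$$

where $\rho\in V_t$ is zero or ends at a row where no $u_n$ ends.

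If $\rho=0$, set $h_t=h_{t-1}+bx_t$. Otherwise, $\rho$ and the nonzero $u_n$ end at distinct rows and are therefore independent. Since $\dim V_t\le N$, some $u_d$ is zero. Replace it by $\rho$, set $h_t[d]=x_t$, and update the other coordinates as before. In both cases $A_t$ is diagonal with entries in $\{0,1\}$. ∎

Applying Corollary 4.1 to each state coordinate, as Hu et al. (2025) do for diagonal SSMs, shows that the matrix of *any* SSM of state size $N$ is a sum of $N$ masked attention matrices. Each has one feature and a 1-semiseparable mask.

The cancellation used here is the column reduction of persistent homology (Zomorodian and Carlsson 2005). The proposition is a form of the interval decomposition of Gabriel (1972) and is closely related to the Bruhat generator. Its parameters depend on all of $M$, so it does not conflict with the obstructions to diagonalization in a fixed basis studied by Rochau (2026).
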